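\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bad}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\nil}{\varnothing}

\title{Horizon-Free Amplification of Interactive Differential Privacy\\ via Tracing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many differentially private algorithms are interactive: they answer adaptively chosen queries, or learn from a stream. For algorithms with a single output, it is known that a weak guarantee with inverse-polynomial $\delta$ can be amplified to any $\delta$, at a quadratic cost in samples. That argument does not apply under interaction. We show that every $(1,\frac{1}{4n})$-private interactive mechanism on $n$ samples can be turned into an $(\eps,\delta)$-private one on $O(n\ln^2(1/\delta)/\eps)$ samples, while at most doubling its probability of failure on any statistical task. The bound does not depend on the number of rounds or on the sizes of the data, query and answer spaces, and it is optimal up to logarithmic factors. The same method shows that interactive fingerprinting codes are a complete technique for lower bounds on adaptive private query release, up to polylogarithmic factors. The results are information-theoretic.
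\end{abstract}

\section{Introduction}

Differential privacy~\citep{DMNS06} is often required of a mechanism that keeps a state and interacts with an analyst over many rounds. Examples include adaptive query release~\citep{HR10,NT26}, adaptive data analysis~\citep{DFHPRR15}, private prediction~\citep{DF18}, continual observation~\citep{DNPR10,JRSS23} and online learning~\citep{GL21}. Many of these mechanisms satisfy $(\eps,\delta)$-differential privacy with some $\delta>0$.

The meaning of this guarantee depends on $\delta$. On a dataset of $n$ records, $\delta=\frac1{4n}$ allows a mechanism to publish a random record in one run out of four. Lower bounds are often proved for such values, whereas a useful guarantee needs $\delta$ to be negligible. One would like to know whether the two regimes can differ. Is there an interactive task that is easy when $\delta=\frac{1}{4n}$, but needs far more data, or an amount that grows with the number of rounds, when $\delta$ is negligible?

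For mechanisms with a single output, the gap is at most polynomial. \citet{BLM20} showed that $\delta$ can be amplified in principle for PAC learning, and asked for an explicit transformation. \citet{BGH23} gave one for every statistical task with a finite output space. It turns a $(0.1,c/n^3)$-private algorithm on $n$ samples into an $(\eps,\delta)$-private one on $O(n^2\ln(1/\delta)/\eps)$ samples, for constant failure probability (see also \citep[Lemma 7.1]{BPP25}). Their proof applies correlated sampling to the whole output distribution. An interactive mechanism cannot do this, because the distribution of the transcript depends on queries that it has not yet seen. We know of no earlier amplification theorem for general interactive mechanisms.

A related question concerns lower bounds. The main tool for proving them is the fingerprinting code~\citep{BS98,BUV14}, an attack that uses accurate answers to identify a member of the dataset. \citet{BUV14} proved a partial converse, in which tracing may succeed with only a small probability, and left open the precise relationship between codes and privacy lower bounds. Interactive codes~\citep{FT01,HU14,SU15} play the same role for adaptive queries, and the same question applies to them.

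In this work we answer both questions for interactive mechanisms, up to polylogarithmic factors. The common statement is that a mechanism which cannot be traced contains a differentially private mechanism as a mixture component. None of our bounds depends on the number of rounds.

\subsection{On the Difficulty of Interaction}

There are two natural ways to reduce to the case of one round. The first is to publish, at the start, a table of answers to all possible sequences of queries. This can take arbitrarily more data than answering the queries that are asked.

The second is to run the weak mechanism, monitor what it has revealed, and abort before it reveals too much. The time of the abort is then a data-dependent message with $T$ possible values, where $T$ is the number of rounds. Privately reporting when a statistic crosses a threshold is known to have a cost that grows with $T$~\citep{BSU17,CLNSS24}. Our mechanisms never abort. They look ahead, and reweight each answer according to how safely the interaction can be continued after it.

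\subsection{Other Related Work}

Interactive privacy was formalized by \citet{VW21}, and by \citet{JRSS23} for adaptively chosen streams. \citet{Lyu22} and \citet{VZ23} show that on one fixed pair of neighboring datasets, an interactive mechanism is a post-processing of a non-interactive one. Like Lyu, we use backward induction with an optimization over the analyst's next message. Their decompositions depend on the pair, whereas we need one mechanism that works for all pairs.

Minimizing a monotone function over deletions of $j$ users gives sequences that interlace on neighboring datasets. This idea comes from the shifted inverse mechanism of \citet{FDY22}, and is used in the privacy wrappers of \citet{LRSS25}. We apply it to the likelihood of a transcript. Bounding an exponential moment of the privacy loss for processes stopped at a bad event is also a known device; see \citet{GT20} and \citet{FZ21}.

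\subsection{Results and Techniques}

\begin{figure}[t]
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & Rounds & Privacy on $n$ samples & Samples for $(\eps,\delta)$-privacy\\
\hline
\citet{BGH23} & one & $(0.1,\ c/n^3)$ & $O(n^2\ln(1/\delta)/\eps)$\\
\hline
Theorem~\ref{thm:amplify} & any number & $(1,\ 1/(4n))$ & $O(n\ln^2(1/\delta)/\eps)$\\
\hline
Proposition~\ref{prop:lower} & one or more & $(1,\ 1/(4n))$ & $\Omega(n\ln(1/\delta)/(\eps\ln n))$\\
\hline
\end{tabular}
\end{center}
\caption{The cost of amplifying $\delta$ for a statistical task with constant failure probability. The last row is a lower bound for a particular task, for $\delta$ below a fixed polynomial in $\eps/n$.}
\label{fig:results}
\end{figure}

Throughout, $0<\eps\le1$ and $0<\delta\le\eps/2$, and all implied constants are absolute. Formal definitions are in Section~\ref{sec:prelim}. For a mechanism $A$ on $n$ users, let $A^{(m)}$ be the mechanism on $n$ groups of $m$ users that runs $A$ on one uniformly random member of each group. We write $A(h)$ for the probability that $A$ gives the outputs in the history $h$ when it receives the inputs in $h$. Our main result is the following.

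\begin{theorem}\label{thm:amplify}
Let $0<\beta\le1/2$, and let $A$ be a $(1,\frac{\beta}{2n})$-differentially private interactive mechanism on $n$ users, with any number of rounds. There are an integer $m=O(\ln^2(1/\delta)/(\beta\eps))$ and an $(\eps,\delta)$-differentially private interactive mechanism $M$ on $nm$ users such that
\[
M(h)\le \frac{A^{(m)}(h)}{1-\beta}\qquad\text{for every history }h.
\]
\end{theorem}

On $nm$ i.i.d.\ samples, $A^{(m)}$ answers exactly as $A$ does on $n$ samples. So for every data distribution and every analyst, the queries and answers under $M$ are within total variation distance $\beta$ of those under $A$. With $\beta=1/2$, every failure probability and every nonnegative expected loss at most doubles. Figure~\ref{fig:results} compares the bounds. The theorem also covers data that arrives over time, and Section~\ref{sec:online} applies it to online learning.

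The second result needs no privacy hypothesis. Suppose that a mechanism reads only a hidden random set $I$ of the users. An attacker chooses all the data and all the queries, and finally names a set $K$ of at most $k$ suspects. Let $G$ be any set of transcripts, which we think of as the accurate ones.

\begin{theorem}\label{thm:trace}
Let $0<v\le1$ and $k=\lceil C\eps^{-2}\ln^3\frac{1}{v\delta}\rceil$, where $C$ is a sufficiently large constant. Let $P$ be a mechanism as above. Suppose that against every attacker, with probability at least $v$, the transcript lies in $G$ and $K\cap I=\emptyset$. Then there is an $(\eps,\delta)$-differentially private mechanism $M\le P/v$ on the same users. Moreover, every transcript that $M$ produces can be moved into $G$ by changing the inputs of at most $k$ users.
\end{theorem}

Together with the minimax theorem, this gives a dichotomy (Theorem~\ref{thm:codes}). For any family of linear queries and any number of rounds, either some $(1,\delta)$-private mechanism on $N$ records always has error at most $\alpha+k/N$, or there is an interactive fingerprinting code for error $\alpha$ with $k=O(\ln^3(1/\delta))$ suspects. In the second case the code certifies a lower bound of $\Omega(N/k)$ samples.

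Both theorems use the same construction. To a complete transcript we assign a smoothed version of the likelihood that it occurs and the best list of suspects misses $I$. We extend this to a function $V$ on partial transcripts by backward induction, letting the attacker choose the worst next input. Apart from a small additive term, $V$ changes by a bounded factor when one user changes. The private mechanism chooses each answer with probability proportional to $V$.

The difficulty is that the mechanism divides by a data-dependent normalizer in each of the $T$ rounds, so a direct use of composition gives a loss that grows with $T$. However, $V$ already accounts for the worst input. The actual input can therefore only leave a surplus of mass, which the normalization removes. Since $V$ is bounded by a probability distribution, the total surplus, measured on a logarithmic scale, has an exponential tail for every $T$. A supermartingale then shows that the total surpluses on neighboring inputs nearly cancel.

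Section~\ref{sec:prelim} contains the definitions, and Section~\ref{sec:compare} proves the cancellation. We prove Theorem~\ref{thm:trace} in Section~\ref{sec:value} and Theorem~\ref{thm:amplify} in Section~\ref{sec:amplify}. Fingerprinting codes are treated in Section~\ref{sec:codes}, the lower bound in Section~\ref{sec:lower}, and open questions in Section~\ref{sec:discussion}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Interactive Mechanisms and Basic Assumptions}

A protocol has $N$ users and $T$ rounds. In round $t$ the mechanism receives an input
\[
x_t=(x_{t,0},x_{t,1},\dots,x_{t,N})\in X_{t,0}\times X_{t,1}\times\dots\times X_{t,N}
\]
and replies with an output $y_t\in Y_t$. The coordinate $x_{t,0}$ is public, for instance a query, and $x_{t,i}$ belongs to user $i$. All of these sets are finite and nonempty, and some may be singletons. For a static dataset, the users' sets are singletons after the first round. For a stream with one record per user, each user has a nontrivial set in one round.

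A \emph{history} is a sequence $h=(x_1,y_1,\dots,x_t,y_t)$ with $0\le t\le T$. It is a \emph{transcript} if $t=T$, and the empty history is denoted by $\nil$. Two histories of the same length are \emph{neighbors} if they agree except possibly in the inputs of one user. We identify a \emph{mechanism} with its likelihood function, that is, a function $P\ge0$ on histories with
\begin{equation}\label{eq:flow}
P(\nil)=1,\qquad \sum_yP(h,x,y)=P(h)\quad\text{for every next input }x.
\end{equation}
Every randomized stateful algorithm defines such a function. Conversely, $P$ is implemented by answering $y$ with probability $P(h,x,y)/P(h)$.

An \emph{analyst} chooses each input as a function of the earlier outputs. Randomized analysts are mixtures of deterministic ones, so we take analysts to be deterministic unless stated otherwise. The output prefixes $\sigma=(y_1,\dots,y_t)$ are the nodes of a tree, and an analyst assigns a history $h(\sigma)$ to each node. The interaction visits $\sigma$ with probability $P(h(\sigma))$.

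\begin{definition}[Differential Privacy]
Two analysts, with histories $h(\cdot)$ and $h'(\cdot)$, are neighbors if there is a user $i$ such that, for all $\sigma$, the histories $h(\sigma)$ and $h'(\sigma)$ differ only in the inputs of $i$. A mechanism is $(\eps,\delta)$-differentially private if, for all neighboring analysts and every set $E$ of output sequences, the two probabilities of $E$ satisfy $\Pr[E]\le e^\eps\Pr'[E]+\delta$.
\end{definition}

For static datasets this is the usual definition of privacy under adaptive queries. For streams it allows the data to be chosen adaptively, with the challenged user fixed in advance.

To \emph{enlarge} a protocol by a factor $m$, we replace each user by a group of $m$ users with the same input sets. For $c\in[m]^N$ and a history $h$ of the enlarged protocol, $h_c$ is the history that keeps only member $c_i$ of each group $i$. In this notation $A^{(m)}(h)=\ex_c[A(h_c)]$, with $c$ uniform.

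\subsection{Tracing}

\begin{definition}[Tracing Game]
A \emph{sampling mechanism} is a mixture $P=\sum_{I\subseteq[N]}\mu(I)P_I$, where $\mu$ is a distribution and $P_I$ is a mechanism that does not depend on the inputs of users outside $I$. A \emph{$k$-attack} is an analyst together with a rule that maps each transcript $h$ to a set $K(h)$ of at most $k$ users. Given a set $G$ of transcripts, $P$ \emph{survives} the attack if $h\in G$ and $K(h)\cap I=\emptyset$.
\end{definition}

The hypothesis of Theorem~\ref{thm:trace} is that $P$ survives every $k$-attack with probability at least $v$. The mechanism $A^{(m)}$ is a sampling mechanism in which $I$ is the set of chosen members. The following standard argument shows that it is hard to trace.

\begin{fact}\label{fact:untraceable}
If $A$ is $(1,\delta_0)$-differentially private on $n$ users, then every $k$-attack on $A^{(m)}$ has $\Pr[K\cap I\ne\emptyset]\le ek/m+n\delta_0$.
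\end{fact}
\begin{proof}
Fix a group $i$, and let $K_i\subseteq[m]$ be the set of suspects in it. Obtain $c'$ from $c$ by resampling the $i$th coordinate. For fixed $c$ and $c'$, the maps $\sigma\mapsto h(\sigma)_c$ and $\sigma\mapsto h(\sigma)_{c'}$ define neighboring analysts for $A$, and $K_i$ is a function of the outputs. Applying privacy and averaging over $c,c'$ gives
\[
\Pr[c_i\in K_i\text{ in the run with }c]\le e\Pr[c_i\in K_i\text{ in the run with }c']+\delta_0=\frac{e\,\ex|K_i|}{m}+\delta_0 .
\]
The equality holds because $c_i$ is uniform and independent of $c'$, and $c'$ is distributed as $c$. Now sum over $i$.
\end{proof}

\subsection{Potentials}

\begin{definition}[Potential]
A \emph{potential} is a function $V\ge0$ on histories with $V(\nil)>0$ and
\begin{equation}\label{eq:sub}
V(h)\le\sum_yV(h,x,y)\quad\text{for every next input }x.
\end{equation}
Its \emph{normalization} $M_V$ is the mechanism that, given $h$ and $x$, answers $y$ with probability proportional to $V(h,x,y)$.
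\end{definition}

The mechanism $M_V$ only reaches histories where $V>0$. By \eqref{eq:sub}, it always has an answer to give.

Once an analyst is fixed, we regard $V$ as a function on the tree of outputs and $M_V$ as a random path from the root to a leaf. We then write
\[
Z_V(\sigma)=\sum_yV(\sigma y),\qquad g_V(\sigma)=\ln\frac{Z_V(\sigma)}{V(\sigma)}\ge0,\qquad \Gamma_V(\sigma)=\sum_{\pi\text{ proper prefix of }\sigma}g_V(\pi).
\]
We call $g_V$ the \emph{surplus}. The sum $\Gamma_V(\sigma)$ is defined when $V>0$ at all proper prefixes of $\sigma$. In that case the product of the transition probabilities telescopes to
\begin{equation}\label{eq:telescope}
M_V(\sigma)=\frac{V(\sigma)}{V(\nil)}\,e^{-\Gamma_V(\sigma)} ,
\end{equation}
and otherwise $M_V(\sigma)=0$. In particular, $M_V\le V/V(\nil)$ everywhere.

\begin{fact}\label{fact:tail}
Suppose that $V\le P$, where $P(\sigma)$ is the probability that some random path visits $\sigma$. Then $M_V$ ends at a leaf with $\Gamma_V>L$ with probability at most $e^{-L}/V(\nil)$.
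\end{fact}
\begin{proof}
By \eqref{eq:telescope}, each such leaf has $M_V(\sigma)\le e^{-L}P(\sigma)/V(\nil)$. Sum over these leaves.
\end{proof}

\section{Potentials with Bounded Ratios}\label{sec:compare}

We first compare the normalizations of two potentials on a tree that are close outside a rarely visited set. The depth of the tree plays no role. We write $M,Z,g,\Gamma$ for the objects associated with $V$, and use primes for those associated with $V'$.

\begin{lemma}\label{lem:compare}
Let $0<\eps\le1$, $L\ge1$ and $\lambda=3L/\eps$. Let $a,b>0$ satisfy $5a\lambda\le1$ and $5ab\lambda^2\le1$. Let $V,V'$ be potentials on a finite tree, with $V\le P$ as in Fact~\ref{fact:tail}. Suppose there is a set $\bad$ of \emph{bad} nodes, not containing the root, such that:
\begin{enumerate}
\item[(i)] each of $M$ and $M'$ visits $\bad$ with probability at most $e^{-2L}/\lambda$;
\item[(ii)] at each node outside $\bad$, we have $V,V'>0$ and $|\ln(V/V')|\le a$;
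\item[(iii)] at each non-leaf node outside $\bad$, we have $|\ln(Z/Z')|\le a$ and $g-g'\le bg$.
\end{enumerate}
Then for every set $E$ of leaves,
\[
M(E)\le e^\eps M'(E)+22e^{-L}/V(\nil).
\]
\end{lemma}

\begin{proof}
Call nodes outside $\bad$ good. Note that $\lambda\ge3$ and $a\le1/15$. Put $R=V/V'$, $D=\Gamma'-\Gamma$ and $\Delta=2L/\lambda$. If $\sigma$ and all its prefixes are good, then \eqref{eq:telescope} and (ii) give
\begin{equation}\label{eq:ratio}
\frac{M(\sigma)}{M'(\sigma)}=\frac{R(\sigma)}{R(\nil)}\,e^{D(\sigma)}\le e^{D(\sigma)+2a}.
\end{equation}
So we must show that $D$ rarely exceeds $\Delta$. Stop a path at the first node $\tau$ that is bad, has $D>\Delta$, or is a leaf. By (ii) and (iii), $|g-g'|\le2a$ at good non-leaf nodes. Hence $D(\tau)\le\Delta+2a$.

\medskip\noindent\textbf{A supermartingale.} Let $\rho=(1-1/\lambda)e^a$. For $R\in[e^{-a},e^a]$ we have
\[
\frac1\lambda\ \ge\ 1-\frac\rho R\ \ge\ \frac1\lambda-(e^{2a}-1)\ \ge\ \frac{1-2.5a\lambda}{\lambda}\ \ge\ \frac1{2\lambda}.
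\]
Taking $R=1$ shows that $\rho<1$. At a good node, define $\kappa=R/(R-\rho)$. Since $1/(1-z)\le1+2z$ on $[0,1/2]$,
\begin{equation}\label{eq:kappa}
\lambda\le\kappa\le\lambda+5a\lambda^2,\qquad \frac{e^{-a}}{2\lambda}\le R-\rho\le\frac{e^a}{\lambda}.
\end{equation}
We claim that
\[
\Psi=(R-\rho)\,e^{\lambda D-\Gamma},
\]
stopped at $\tau$, is a supermartingale under $M'$. It is well defined, because $M'$ only visits nodes with $V'>0$, and $D$ and $\Gamma$ depend only on proper prefixes.

Consider a node $\sigma$ before $\tau$, and let $z=e^{g-g'}$ at that node. The conditional expectation of the next value of $R$ is at most $Z/Z'=Rz$. By Bernoulli's inequality,
\[
Rz-\rho=(R-\rho)\bigl(1+\kappa(z-1)\bigr)\le(R-\rho)z^\kappa .
\]
Whichever child is chosen, the factor $e^{\lambda D-\Gamma}$ is multiplied by $z^{-\lambda}e^{-g}$. The conditional expectation of the next value of $\Psi$ is therefore at most
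\[
\Psi(\sigma)\exp\bigl((\kappa-\lambda)(g-g')-g\bigr).
\]
By \eqref{eq:kappa} and (iii), $(\kappa-\lambda)(g-g')\le5ab\lambda^2g\le g$. Since $\Psi(\sigma)>0$, this proves the claim.

\medskip\noindent\textbf{Stopping.} Let $F$ be the event that $\tau$ is good, $D(\tau)>\Delta$ and $\Gamma(\tau)\le L$. On $F$ we have $\Psi(\tau)\ge e^{L-a}/(2\lambda)$. If $\tau$ is bad, then $R-\rho\ge-1$, so $\Psi(\tau)\ge-e^{\lambda(\Delta+2a)}\ge-\frac32e^{2L}$. In all other cases $\Psi(\tau)\ge0$. Optional stopping and (i) give
\[
\frac{e^a}{\lambda}\ \ge\ \Psi(\nil)\ \ge\ M'(F)\,\frac{e^{L-a}}{2\lambda}-\frac{3}{2\lambda}.
\]
Thus $M'(F)\le(2e^{2a}+3e^a)e^{-L}\le7e^{-L}$. Since $\Delta+4a\le3L/\lambda=\eps$, applying \eqref{eq:ratio} at $\tau$ gives $M(F)\le e^\eps M'(F)\le20e^{-L}$.

\medskip\noindent\textbf{Conclusion.} Call a path exceptional if it visits $\bad$, ends with $\Gamma>L$, or lies in $F$. By (i) and Fact~\ref{fact:tail}, the exceptional paths have $M$-probability at most
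\[
e^{-L}+\frac{e^{-L}}{V(\nil)}+20e^{-L}\le\frac{22e^{-L}}{V(\nil)},
\]
where we used $V(\nil)\le1$. On any other path, all nodes are good and $\Gamma\le L$ throughout, so $D$ never exceeds $\Delta$. By \eqref{eq:ratio}, its leaf satisfies $M(\sigma)\le e^\eps M'(\sigma)$.
\end{proof}

\section{Removing the Traceable Transcripts}\label{sec:value}

In this section we build a potential from the tracing game and prove Theorem~\ref{thm:trace}. For a transcript $h$, let $\dist(h,G)$ be the least number of users whose inputs must be changed to obtain a member of $G$. It is infinite if this is impossible.

\begin{lemma}\label{lem:value}
Let $P$ be a sampling mechanism that survives every $k$-attack with probability at least $v>0$. For each $\eta>0$ there is a potential $V$ such that:
\begin{enumerate}
\item[(a)] $V\le P$ and $V(\nil)\ge v$;
\item[(b)] $V(h)\le e^\eta V(h')+e^{-\eta k}P(h)$ for all neighboring histories $h,h'$;
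\item[(c)] $V(h)=0$ for every transcript with $\dist(h,G)>k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a set $K$ of users, let $P^{-K}=\sum_{I:\,I\cap K=\emptyset}\mu(I)P_I$. This function decreases as $K$ grows, and it does not depend on the inputs of users in $K$. For a transcript $h$ and $0\le j\le k$, define
\[
H_j(h)=\one[\dist(h,G)\le k-j]\cdot\min_{|K|\le j}P^{-K}(h),\qquad V(h)=\max_{0\le j\le k}e^{-\eta(k-j)}H_j(h).
\]
For shorter histories, define
\begin{equation}\label{eq:bellman}
V(h)=\min_x\sum_yV(h,x,y).
\end{equation}
Properties \eqref{eq:sub} and (c) are immediate. The inequality $V\le P$ holds on transcripts, and extends to all histories by \eqref{eq:flow} and \eqref{eq:bellman}.

Consider the attack that always chooses a minimizer in \eqref{eq:bellman}, and at the end names a set of size at most $k$ that minimizes $P^{-K}(h)$. Summing over the transcripts consistent with this attack,
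\[
V(\nil)=\sum_hV(h)\ge\sum_hH_k(h)=\Pr[P\text{ survives}]\ge v.
\]
This proves (a).

For (b), first let $h,h'$ be transcripts that differ in user $i$, and let $1\le j\le k$. If $\dist(h,G)\le k-j$, then $\dist(h',G)\le k-j+1$. Also, every $K$ with $|K|\le j-1$ satisfies
\[
P^{-(K\cup\{i\})}(h)=P^{-(K\cup\{i\})}(h')\le P^{-K}(h').
\]
Hence $H_j(h)\le H_{j-1}(h')$, and the terms with $j\ge1$ in the definition of $V(h)$ are at most $e^\eta V(h')$. The term with $j=0$ is at most $e^{-\eta k}P(h)$. So (b) holds for transcripts.

For shorter neighbors $h,h'$, let $x$ attain the minimum in \eqref{eq:bellman} for $h'$. By backward induction and \eqref{eq:flow},
\[
V(h)\le\sum_yV(h,x,y)\le\sum_y\Bigl(e^\eta V(h',x,y)+e^{-\eta k}P(h,x,y)\Bigr)=e^\eta V(h')+e^{-\eta k}P(h).\qedhere
\]
\end{proof}

The additive term in (b) matters only where $V$ is much smaller than $P$. The normalization of $V$ rarely visits such histories, so they can serve as the bad set in Lemma~\ref{lem:compare}.

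\begin{proof}[Proof of Theorem~\ref{thm:trace}]
Set
\[
L=\ln\frac{22}{v\delta},\qquad\lambda=\frac{3L}{\eps},\qquad\eta=\frac1{10\lambda^2},\qquad\omega=e^{-\eta k}.
\]
Since $\delta\le\eps/2$, we have $\ln\lambda=O(L)$. So for $C$ large enough,
\begin{equation}\label{eq:omega}
\frac{4\omega}{\eta v}\le\frac{e^{-2L}}{\lambda}.
\end{equation}
Let $M$ be the normalization of the potential from Lemma~\ref{lem:value}. Then $M\le V/V(\nil)\le P/v$, and $M$ only produces transcripts with $\dist(h,G)\le k$.

It remains to prove privacy. Fix neighboring analysts. Write $V,P$ for the functions on the tree induced by the first, and $V',P'$ for those induced by the second. By (b), and by summing (b) over the children of a node,
\begin{equation}\label{eq:close}
V\le e^\eta V'+\omega P,\qquad Z\le e^\eta Z'+\omega P,
\end{equation}
and the same holds with the two analysts exchanged. Let $\bad$ be the set of nodes where
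\[
\min(V,V')\le\frac\omega\eta(P+P').
\]
By \eqref{eq:omega}, the root is not in $\bad$.

At a bad node, \eqref{eq:close} and $e^\eta+\eta\le2$ give $\max(V,V')\le\frac{2\omega}{\eta}(P+P')$. Each of the two normalizations therefore visits that node with probability at most $\frac{2\omega}{\eta v}(P+P')$. Sum over the bad nodes that have no bad proper prefix. A path contains at most one of them, so $P$ and $P'$ each sum to at most $1$. With \eqref{eq:omega}, this gives condition (i) of Lemma~\ref{lem:compare}.

At any other node, $V,V'>0$ and $\omega P\le\eta V'$. If the node is not a leaf, then also $\omega P\le\eta Z'$. Since $e^\eta+\eta\le e^{2\eta}$, \eqref{eq:close} gives $V\le e^{2\eta}V'$ and $Z\le e^{2\eta}Z'$, and the reverse inequalities follow by symmetry. Finally, $g-g'\le g$. So conditions (ii) and (iii) hold with $a=2\eta$ and $b=1$. Lemma~\ref{lem:compare} gives the privacy inequality with additive term $22e^{-L}/v=\delta$.
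\end{proof}

\section{Making the Overhead Smaller}\label{sec:amplify}

Theorem~\ref{thm:trace} and Fact~\ref{fact:untraceable} already give amplification with overhead $O(\ln^3(1/\delta)/\eps^2)$. In that argument we took $b=1$, because one user might be responsible for all of the surplus in a round. We now average the potential over a second random subsample \emph{before} normalizing it. Removing the terms that involve a given user then increases the surplus by at most a small fraction, so $a$ and $b$ are both small.

\begin{proof}[Proof of Theorem~\ref{thm:amplify}]
Set
\[
L=\ln\frac{150}{\delta},\qquad\lambda=\frac{6L}{\eps},\qquad r=1+\lceil20\lambda\rceil,\qquad s=\frac4{r-1}\le\frac1{5\lambda}.
\]
Let $k$ be the least integer for which $\omega=2^{-k}$ satisfies
\begin{equation}\label{eq:omega2}
\frac{8\omega}{s}\le\frac{e^{-2L}}{\lambda}.
\end{equation}
Then $k=O(L+\ln\lambda)=O(L)$. Let $m_0=\lceil2ek/\beta\rceil$ and $m=m_0r=O(L^2/(\beta\eps))$.

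\medskip\noindent\textbf{The mechanism.} Let $P=A^{(m_0)}$, and let $G$ contain all transcripts. By Fact~\ref{fact:untraceable}, $P$ survives every $k$-attack with probability at least $1-\beta$. Lemma~\ref{lem:value} with $\eta=\ln2$ gives a potential $V_0\le P$ with $V_0(\nil)\ge1-\beta$ and
\begin{equation}\label{eq:two}
V_0(h)\le2V_0(h')+\omega P(h)\quad\text{for all neighbors }h,h'.
\end{equation}
Enlarge the protocol by the factor $r$, and define
\[
V(h)=\ex_c[V_0(h_c)],\qquad Q(h)=\ex_c[P(h_c)]=A^{(m)}(h).
\]
Each function $h\mapsto V_0(h_c)$ satisfies \eqref{eq:sub}. So $V$ is a potential, with $V\le Q$ and $V(\nil)\ge1-\beta$. Let $M=M_V$. Then $M\le A^{(m)}/(1-\beta)$, as required.

\medskip\noindent\textbf{Separating one user.} Fix neighboring analysts, who differ in (say) member $1$ of group $i$. Write $V,Q$ and $V',Q'$ for the functions that they induce on the tree. With $h=h(\sigma)$ the history of the first analyst, let
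\[
W(\sigma)=\ex_c\bigl[V_0(h_c)\,\one[c_i\ne1]\bigr],\qquad U(\sigma)=\ex_c\bigl[V_0(h_c)\,\one[c_i=1]\bigr].
\]
Both are potentials, $V=W+U$, and $W(\nil)\ge(1-1/r)(1-\beta)\ge1/4$. The function $W$ is the same for the two analysts. We will compare $M_V$ with $M_W$, and then $M_W$ with $M_{V'}$.

Changing $c_i$ changes $h_c$ to a neighbor. Apply \eqref{eq:two} to each term of $U$, and average over the $r-1$ other values of $c_i$. This gives the first inequality below, and summing over children gives the second:
\begin{equation}\label{eq:share}
U\le\tfrac s2W+\omega Q,\qquad Z_U\le\tfrac s2Z_W+\omega Q.
\end{equation}
Let $\bad$ be the set of nodes with $W\le\frac{2\omega}{s}Q$. By \eqref{eq:omega2}, it does not contain the root. At a bad node, \eqref{eq:share} gives $V\le\frac{4\omega}{s}Q$. Summing over the first bad nodes as before, each of $M_W$ and $M_V$ visits $\bad$ with probability at most $8\omega/s\le e^{-2L}/\lambda$.

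Outside $\bad$ we have $W>0$ and $\omega Q\le\frac s2W$. By \eqref{eq:share} and $W\le Z_W$,
\begin{equation}\label{eq:sandwich}
W\le V\le(1+s)W,\qquad Z_W\le Z_V\le(1+s)Z_W,
\end{equation}
where the second pair of inequalities applies at non-leaf nodes. At such a node, put $\xi=U/W\le s$. Since $Z_V\ge Z_W+U$,
\begin{equation}\label{eq:surplus}
g_W-g_V\le\ln\frac{Z_W\,(W+U)}{W\,(Z_W+U)}=\ln\frac{1+\xi}{1+\xi e^{-g_W}}\le\xi\bigl(1-e^{-g_W}\bigr)\le s\,g_W.
\end{equation}
All of these statements also hold for $V'$, with the bad set $\bad'$ defined using $Q'$.

\medskip\noindent\textbf{From $M_V$ to $M_W$.} By Fact~\ref{fact:tail}, with probability at least $1-3e^{-L}$ the path of $M_V$ avoids $\bad$ and ends with $\Gamma_V\le L$. On such a path, summing \eqref{eq:surplus} gives $(1-s)\Gamma_W\le\Gamma_V$, and so $\Gamma_W-\Gamma_V\le s\Gamma_W\le2sL$. By \eqref{eq:telescope}, \eqref{eq:sandwich} and $W(\nil)\le V(\nil)$, its leaf satisfies
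\[
M_V(\sigma)\le e^{s+2sL}M_W(\sigma)\le e^{\eps/2}M_W(\sigma).
\]
Therefore $M_V(E)\le e^{\eps/2}M_W(E)+3e^{-L}$ for every set $E$ of leaves.

\medskip\noindent\textbf{From $M_W$ to $M_{V'}$.} Apply Lemma~\ref{lem:compare} to the ordered pair $(W,V')$, with privacy parameter $\eps/2$, bad set $\bad'$ and $a=b=s$. We have $W\le Q'$, $5s\lambda\le1$ and $5s^2\lambda^2\le1$. Condition (i) was checked above, and (ii) and (iii) follow from \eqref{eq:sandwich} and \eqref{eq:surplus} for $V'$. Hence $M_W(E)\le e^{\eps/2}M_{V'}(E)+88e^{-L}$. Combining the two comparisons,
\[
M_V(E)\le e^\eps M_{V'}(E)+(3+88\sqrt e)\,e^{-L}\le e^\eps M_{V'}(E)+\delta.\qedhere
\]
\end{proof}

\subsection{Unbounded Horizons and Online Learning}\label{sec:online}

Because $m$ does not depend on $T$, Theorem~\ref{thm:amplify} extends to mechanisms that run forever, with privacy required of every finite prefix. Apply the theorem to each truncation of $A$. There are countably many finite histories, so a subsequence of the resulting likelihood functions converges pointwise. For each finite horizon, \eqref{eq:flow}, privacy and the bound $M\le A^{(m)}/(1-\beta)$ are closed conditions. The limit therefore satisfies all of them.

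For an application to streams, consider online classification over a finite domain. The learner publishes a predictor before each labeled example arrives, and each example belongs to a different user. The learner has \emph{mistake bound} $B$ for a concept class if its expected number of mistakes is at most $B$ on every fixed sequence that is realizable by the class.

\begin{corollary}
Suppose that a class has a $(1,\frac1{4n})$-differentially private online learner with mistake bound $B$ on sequences of length $n$. Then for some $m=O(\ln^2(1/\delta)/\eps)$, it has an $(\eps,\delta)$-differentially private online learner with mistake bound $2mB$ on sequences of length $mn$.
\end{corollary}
\begin{proof}
Let $A$ be the given learner, and apply Theorem~\ref{thm:amplify} with $\beta=1/2$. Treat each block of $m$ consecutive examples as a group, and keep the predictor fixed during a block. Repeating an output reveals nothing new, so the resulting learner is $(\eps,\delta)$-private.

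Fix a realizable sequence. Under $A^{(m)}$, the predictor for a block is independent of the member chosen from that block. The expected number of mistakes is thus $m$ times that of $A$ on the chosen subsequence, which is at most $mB$. Finally, $M\le2A^{(m)}$.
\end{proof}

\section{Interactive Fingerprinting Codes}\label{sec:codes}

Theorem~\ref{thm:trace} says that if a task has no private solution, then each sampling mechanism is defeated by some attack. A fingerprinting code is a single attack that defeats all of them. We use the version in which the accusations are made at the end, which suffices for privacy lower bounds.

\begin{definition}[Interactive Fingerprinting Code]
A \emph{$(k,v)$-code} for a set $G$ of transcripts is a distribution over $k$-attacks with the following property. For every coalition $I\subseteq[N]$ and every mechanism that does not depend on the inputs of users outside $I$,
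\[
\Pr[h\in G\text{ and }K\cap I=\emptyset]<v.
\]
\end{definition}

\begin{theorem}\label{thm:codes}
Let $k$ be as in Theorem~\ref{thm:trace}. For every protocol and every set $G$ of transcripts, at least one of the following holds.
\begin{enumerate}
\item Some $(\eps,\delta)$-differentially private mechanism always produces a transcript with $\dist(h,G)\le k$.
\item There is a $(k,v)$-code for $G$.
\end{enumerate}
Suppose in addition that all users have the same input sets and that $G$ is invariant under permuting users. Then the code can be chosen so that each user outside the coalition $I$ is accused with probability at most $k/(N-|I|)$.
\end{theorem}

\begin{proof}
Represent a sampling mechanism by the vector with entries $\mu(I)P_I(h)$. These vectors form a polytope, defined by nonnegativity, by the equations in \eqref{eq:flow} with the root values summing to $1$ over $I$, and by the requirement that the part indexed by $I$ ignores the other users. There are finitely many deterministic $k$-attacks, and the probability of surviving each is linear on the polytope.

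If some point survives every attack with probability at least $v$, then Theorem~\ref{thm:trace} gives the first alternative. Otherwise, by the minimax theorem, there is a distribution over attacks that every point survives with probability less than $v$. Taking $\mu$ to be a point mass shows that this distribution is a $(k,v)$-code.

In the symmetric case, draw a uniform permutation $\pi$ of the users. Give user $i$ the inputs that the code prepares for user $\pi(i)$, and accuse $\pi^{-1}(K)$. For fixed $\pi$, a strategy for the coalition $I$ becomes a strategy for $\pi(I)$ against the original code. So the result is again a $(k,v)$-code. The outputs, and hence $K$, depend on $\pi$ only through its restriction to $I$. Given this restriction, $\pi(i)$ is uniform on $N-|I|$ values for each $i\notin I$. Thus $\Pr[\pi(i)\in K]\le k/(N-|I|)$.
\end{proof}

We spell this out for linear queries. Fix a finite family of functions $q:X\to[0,1]$, a finite set of allowed answers, and any number of rounds. The users submit records $z_1,\dots,z_N\in X$ in the first round, and the public input in each round is a query from the family. Call a transcript \emph{$\alpha$-accurate} if the answer to each query $q$ is within $\alpha$ of $\frac1N\sum_iq(z_i)$.

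\begin{corollary}\label{cor:queries}
Let $\delta\le1/4$. There is $k=O(\ln^3(1/\delta))$ for which the following hold.
\begin{enumerate}
\item If no $(1,\delta)$-private mechanism on $N$ records is always $(\alpha+k/N)$-accurate, then there is a $(k,\delta)$-code for the $\alpha$-accurate transcripts.
\item Conversely, suppose that such a code exists and that $N=nm$ with $m\ge8ek$. Then for every $(1,\frac1{8n})$-private mechanism $A$ on $n$ records, $A^{(m)}$ is $\alpha$-accurate against the code with probability less than $1/2$.
\end{enumerate}
\end{corollary}
\begin{proof}
Changing $k$ records moves the value of a query by at most $k/N$. So the first part is Theorem~\ref{thm:codes} with $\eps=1$ and $v=\delta$. For the second, Fact~\ref{fact:untraceable} gives $\Pr[K\cap I\ne\emptyset]\le1/4$. The probability of an accurate transcript is therefore less than $1/4+\delta$.
\end{proof}

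Thus, whenever $N$ records do not suffice for private adaptive query release, a fingerprinting code shows that private mechanisms need $\Omega(N/\ln^3(1/\delta))$ samples to estimate the queries on a population, at nearly the same accuracy.

\section{Proof of the Lower Bound}\label{sec:lower}

The last row of Figure~\ref{fig:results} follows from standard arguments, which we include for completeness. Consider the following task with one round. Given i.i.d.\ samples from a distribution supported on at most $d$ points of $X$, output a point of the support.

\begin{proposition}\label{prop:lower}
For every $X$, this task has a $(1,\frac1{4n})$-private solution with success probability at least $3/4$ and $n=\Theta(d\ln(2d))$ samples. If $\delta\le(\eps/(4d))^8$ and $|X|\ge1/\delta$, then every $(\eps,\delta)$-private solution with success probability at least $1/2$ needs $\Omega(d\ln(1/\delta)/\eps)$ samples.
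\end{proposition}

\begin{proof}
The stability-based histogram adds Laplace noise of scale $2$ to each nonzero count, and releases the points whose noisy count exceeds $1+2\ln(2/\delta_0)$. It is $(1,\delta_0)$-private (see \citep[Section 3]{Vad17}). Take $\delta_0=\frac1{4n}$, and choose $n=\Theta(d\ln(2d))$ so that $n/d\ge3+2\ln(8n)$. The most frequent point is then released with probability at least $1-\frac1{2e}>\frac34$. Every released point lies in the support.

For the lower bound, draw $z_1,\dots,z_d$ independently and uniformly from $X$. Let each of the $N$ samples be $z_j$ for an independent uniform index $j$. Put $\ell=\lceil\max(6N/d,\log_2(4d))\rceil$. By the Chernoff bound, some index is drawn more than $\ell$ times with probability at most $d2^{-\ell}\le1/4$.

Condition on the indices, and suppose that $j$ is drawn at most $\ell$ times. Replacing those samples by a fixed point makes the output independent of $z_j$. By group privacy, the original output equals $z_j$ with probability at most
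\[
e^{\ell\eps}/|X|+\ell e^{\ell\eps}\delta\le(\ell+1)e^{\ell\eps}\delta\le e^{2\ell\eps}\delta/\eps .
\]
Summing over $j$ gives $1/4\le de^{2\ell\eps}\delta/\eps$. By the assumption on $\delta$,
\[
\ell\ge\frac{7\ln(1/\delta)}{16\eps}\ge3.5\ln(4d)>\lceil\log_2(4d)\rceil .
\]
Hence $\ell=\lceil6N/d\rceil$, and the bound follows.
\end{proof}

The same task shows that the hypothesis of Theorem~\ref{thm:amplify} cannot be weakened to $(1,1/n)$-privacy. Publishing a uniformly random record is $(0,1/n)$-private, and it solves the task for every $d$.

\section{Discussion and Open Questions}\label{sec:discussion}

For every interactive statistical task, the sample complexities at $\delta=\frac{1}{4n}$ and at any smaller $\delta$ agree up to a factor polylogarithmic in $1/\delta$, however long the interaction lasts. We have not determined the exponent of the logarithm, which lies between one and two. In our proof, one factor of $\ln(1/\delta)$ makes the additive term in Lemma~\ref{lem:value} small, and the other pays for the tail of the total surplus. If the second factor is necessary, then amplification is strictly more expensive with interaction than without it. The dependence of $k$ on $\eps$ and $\delta$ in Theorem~\ref{thm:trace} may also be improvable.

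Our mechanisms solve a game over all future interactions, and we make no claim that they are efficient. The transformation of \citet{BGH23} is not efficient in general either. It would be useful to find natural classes of mechanisms that have a tractable potential. Any potential with properties (a) and (b) of Lemma~\ref{lem:value} would suffice for the privacy analysis. Finally, our bounds do not depend on the sizes of the alphabets, but we have assumed that they are finite, and we leave general measurable spaces to future work.

\end{document}
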